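\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[small]{caption}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Existence of Nash Equilibria in Two-round Auctions\\ Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A two-round auction ranks the bidders by their first bids, draws finalists by a lottery over the ranks, and lets the finalists raise their bids. We ask which lotteries admit a Nash equilibrium. Values are commonly known, bids are real numbers, ties are broken uniformly, and finalists use their dominant second-round bids. We prove that no algorithm decides whether an exact mixed equilibrium exists. This holds for one fixed number of bidders with fixed integer values, three finalists, a second-price final, and selection probabilities that are strictly higher for higher bids. The only input is the rational lottery. The result also holds when bids are capped. The proof builds lotteries that force the equilibrium bid distributions to solve polynomial differential equations. For pure equilibria, with three finalists and the number of bidders part of the input, existence is NP-complete.
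\end{abstract}

\section{Introduction}

Auction design rests on the ability to predict bids. In a second-price auction the prediction is immediate, because bidding one's value is a dominant strategy \cite{vickrey}. For other formats the designer has to work out the Nash equilibria.

Zhong, Yan, Wang, Huang and Zhong \cite{zhong} study a format with a preliminary round. A lottery over the ranks of the first bids selects the finalists, who then meet in a truthful auction where they may raise their bids but not lower them. Those authors describe pure equilibria of two small families of such auctions by explicit inequalities. They conjecture that a complete description becomes harder as more bidders have a chance of being selected. This raises the basic question about the model: is there a general description of the lotteries that have an equilibrium?

One might expect such a description to be long but finite. There is one item and no private information, each bidder effectively chooses one number, and utilities are piecewise linear in the bids. We show that for mixed equilibria no effective description exists. Throughout, values are commonly known, ties are broken uniformly, finalists use their dominant second-round bids, and equilibria are exact.

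\begin{itemize}
\item There are a number $n$ and integer values $v_1,\dots,v_n$ for which it is undecidable whether a given rational lottery admits a mixed Nash equilibrium (Theorem~\ref{thm:main}). The auctions have three finalists, a second-price final, and strictly monotone selection probabilities.
\item The same is true when bids lie in a fixed compact interval (Theorem~\ref{thm:cap}). Thus equilibrium existence is undecidable for one-shot games with piecewise linear payoffs in which every player picks a point of a compact interval.
\item For three finalists and a variable number of bidders, the existence of a pure equilibrium is NP-complete (Theorem~\ref{thm:pure}).
\end{itemize}

The reason is that a bidder can deviate to any point in the range over which its rivals randomize. One bidder's incentive constraint therefore restricts the rivals' distribution functions at every point. We show that the lottery can turn these constraints into addition, multiplication and integration. The bid distributions must then follow the whole infinite trajectory of a differential equation, compressed into a bounded range of bids.

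\subsection{Related Work}

The model is due to \cite{zhong}. Perry, Wolfstetter and Zamir \cite{pwz} earlier studied the auction in which the two highest bidders advance. Complete-information equilibria of rank-based auctions were analyzed by Varian \cite{varian} and by Edelman, Ostrovsky and Schwarz \cite{eos} for the generalized second-price auction, where pure equilibria always exist.

Equilibria of several auction games are known to be hard to compute. Examples are simultaneous Bayesian auctions \cite{cp}, first-price auctions with subjective or correlated priors \cite{fghlp,ccps}, and markets with pacing strategies \cite{ckk,fkl}. These results rely on incomplete information or on many items, and they establish hardness for classes such as PPAD, NP and PP. We are not aware of an earlier undecidability result for a single-item auction with complete information.

Games with discontinuous payoffs can fail to have mixed equilibria \cite{sw}, and sufficient conditions for existence are given by Dasgupta and Maskin \cite{dm} and Reny \cite{reny}. By Theorem~\ref{thm:cap}, no condition that an algorithm can check is both necessary and sufficient, even for piecewise linear payoffs. Undecidable questions about equilibria are known for games with infinite discrete strategy sets \cite{prasad}, for payoffs written as analytic expressions \cite{tsuji}, and for stochastic games of infinite duration \cite{uw}.

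Our proof uses several classical ideas. Lemma~\ref{lem:rich} is a version of Richardson's reduction from Hilbert's tenth problem \cite{richardson,matiyasevich}; Laczkovich \cite{laczkovich} showed that the constant $\pi$ can be avoided in such reductions. Building differential equations from adders, multipliers and integrators goes back to Shannon \cite{shannon}. Removing unwanted equilibria by a race to name the larger number is familiar from implementation theory \cite{maskin}. The new step is Theorem~\ref{thm:compile}, which realizes all of this with a lottery over ranks and second-price payments.

\subsection{Organization}

Section~\ref{sec:model} gives the model and introduces systems of tests on independent random variables. Section~\ref{sec:condition} constructs, for any such system, an auction that has an equilibrium if and only if the system has a solution. Section~\ref{sec:ne} derives the results on mixed and pure equilibria. Section~\ref{sec:remarks} discusses their scope.

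\section{Two-round Auctions}
\label{sec:model}

One item is offered to $n$ bidders with commonly known values $v_1,\dots,v_n$. The auction runs as follows.

\begin{itemize}
\item In the first round, bidder $i$ submits $b_i\ge0$. The highest bid has rank $1$, and ties are broken by independent uniform random numbers attached to the bidders. A set $S$ of $\alpha$ ranks among the first $\theta$ is drawn with probability $Y_S$. The bidders holding these ranks are the finalists.
\item In the second round, finalist $i$ submits $s_i\ge b_i$. The highest of these bids wins, with ties broken uniformly, and the winner pays the second highest.
\item The winner's utility is its value minus the price. The other bidders get zero.
\end{itemize}

Given $b_i$, the second bid $s_i=\max(b_i,v_i)$ is optimal whatever the others do. We assume that it is used, and define $s_i$ by this formula for every bidder.

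\begin{table}[ht]
\centering
\caption{Main notation}
\begin{tabular}{c|l}
\hline
$b_i,\ s_i$ & first and second bid of bidder $i$\\
\hline
$s[r]$ & second bid of the bidder whose first bid has rank $r$\\
\hline
$Y_S$ & probability that the ranks in $S$ are drawn\\
\hline
$y_r$ & probability that rank $r$ reaches the second round\\
\hline
$k,\ W$ & numbers of dice and of tests\\
\hline
$\bar v,\ H$ & largest value of an ordinary bidder, and value of a referee\\
\hline
\end{tabular}
\end{table}

\paragraph{Remark.}
From now on $\theta=n$ and $\alpha=3$. In the notation of \cite{zhong} this is the mode $\mathcal N_{n-3,1}$. The model of \cite{zhong} lets finalists raise their bids, but its equilibrium analysis considers only equal bids in the two rounds. Monotone selection does not justify that restriction in general. The auctions below are strictly monotone, and in each of their equilibria many bidders raise.

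\subsection{Design Space for the First Round}

We describe a lottery by giving every triple of ranks a nonnegative \emph{weight}, to which $Y_S$ is proportional. Utilities will usually be computed with weights in place of probabilities, which only rescales them. The selection probability of rank $r$ is $y_r=\sum_{S\ni r}Y_S$. The lottery is \emph{strictly monotone} if $y_1>\dots>y_n>0$.

\subsection{Preliminary}

\begin{definition}[Nash equilibrium]
A Nash equilibrium is a profile of independent Borel distributions of first bids such that no bidder can increase its expected utility by another first bid. It is pure if all first bids are deterministic.
\end{definition}

Because the second bids are dominant, no bidder can gain by changing both bids either. Utilities are bounded above, and the bid $b_i=v_i$ never loses money. So equilibrium utilities are finite and nonnegative, and almost every bid that a bidder uses is optimal.

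Let $X_1,\dots,X_k$ be independent real random variables, called \emph{dice}, and let $t$ be a real number, called the \emph{probe}. Order these $k+1$ numbers, breaking ties as in the auction. For die $i$ define four statistics:
\begin{itemize}
\item $m_i\in\{1,\dots,k\}$ is its position among the dice, counted from the bottom;
\item $\chi_i$ is $1$ if it is below the probe and $0$ otherwise;
\item $\rho_i$ is $\chi_i$ times the number of other dice below the probe;
\item $\sigma_i$ is $\chi_i$ times the number of dice between it and the probe.
\end{itemize}

\begin{definition}[System of tests]
A test is an affine combination of these $4k$ statistics with rational coefficients. A solution of a system of tests $f_1,\dots,f_W$ is a choice of independent dice such that $\E f_w\le0$ for every $w$ and every $t\in\R$. It is pure if the dice are deterministic.
\end{definition}

We will need to move a bidder within one group of rivals without passing the next group.

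\begin{lemma}[Room to deviate]
\label{lem:room}
Let $L$ and $U$ be nonempty finite groups of mutually independent bids, with all of $U$ almost surely ranked above all of $L$. Let $c$ be the supremum of the supports of the bids in $L$. A new bid $t<c$ is almost surely below $U$. For $c\le t\le\infty$ there are bids $t_p\to c$ such that, with probability tending to one, $t_p$ is below $U$ and is ranked relative to $L$ as $t$ would be. The mirror statement, with above and below exchanged, also holds.
\end{lemma}

\begin{proof}
A tie between the groups would be broken the wrong way with positive probability. So the bids in $U$ almost surely exceed those in $L$ strictly, and by independence they are at least $c$. If no bid in $L$ has an atom at $c$, take $t_p\uparrow c$. Otherwise no bid in $U$ has an atom at $c$. Take $t_p=c$ if $t=c$, and $t_p\downarrow c$ if $t>c$.
\end{proof}

Finally, we use the negative solution of Hilbert's tenth problem.

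\begin{theorem}[Davis, Putnam, Robinson and Matiyasevich; see \cite{matiyasevich}]
\label{thm:dprm}
There is a polynomial $D(a,\xi_1,\dots,\xi_d)$ with integer coefficients such that the set
$\mathcal H=\{a\in\mathbb N: D(a,\xi)=0\text{ for some }\xi\in\mathbb Z^d\}$
is undecidable.
\end{theorem}

\section{Equilibrium condition for two-round auctions}
\label{sec:condition}

In this section we show that the solvability of any system of tests is the equilibrium condition of some two-round auction.

\begin{theorem}
\label{thm:compile}
From a system of $W$ tests on $k$ dice one can compute, in polynomial time, a two-round auction with three finalists and a strictly monotone rational lottery such that:
\begin{enumerate}
\item the values are integers, and they and the number of bidders depend only on $k$ and $W$;
\item the auction has a Nash equilibrium if and only if the system has a solution;
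\item the auction has a pure Nash equilibrium if and only if the system has a pure solution.
\end{enumerate}
\end{theorem}

By repeating tests we may assume $W\ge8$. We first express the tests in a more flexible game, and then place that game inside an auction.

A \emph{seating game} has $N$ players with values $2,4,\dots,2N$. Each names a real number, and they take seats $1,\dots,N$ in increasing order of these numbers, with ties broken as before. Player $i$ in seat $r$ receives
\begin{equation}
\label{eq:seat}
h_i(r)+\sum_{S\ni r}c_S\,\bigl(v_i-\text{largest value seated in }S\setminus\{r\}\bigr)^+ .
\end{equation}
Here $S$ ranges over triples of seats. The coefficients $c_S$ and the \emph{bonuses} $h_i(r)$ are rationals of either sign. There are $k$ players called dice, and every other player has its own \emph{home} among the seats $k+1,\dots,N$. An equilibrium is \emph{proper} if almost surely all these other players are at home.

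\begin{lemma}[Tests as deviations]
\label{lem:seat}
From the system one can compute in polynomial time a seating game with $N=k+W(2k+1)$ players that has a proper equilibrium if and only if the system has a solution. The same holds for pure equilibria and pure solutions.
\end{lemma}

\begin{proof}
Let $r$ and $j_i$ be the positions of the probe and of die $i$ among all $k+1$ numbers, counted from the bottom. Then $j_i=m_i+1-\chi_i$, and
\[
\chi_i=(m_i+1)-j_i,\qquad
m_i\chi_i=\binom{m_i+1}{2}-\binom{j_i}{2},\qquad
(r-m_i)\chi_i=r-\min(r,j_i).
\]
Also $\rho_i=(r-2)\chi_i$ and $\sigma_i=(r-m_i-1)\chi_i$. A function of $j_i$ becomes symmetric in $(r,j_i)$ when we add the same function of $r$. Hence each test can be written as
\begin{equation}
\label{eq:form}
f_w=\sum_{i=1}^k\bigl[\phi_{w,i}(r,j_i)-\psi_{w,i}(m_i)\bigr]+(\text{a function of }r),
\end{equation}
with every $\phi_{w,i}$ symmetric. Put $\phi_{0,i}=0$.

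Above seat $k$ place one block of $2k+1$ homes for each $w=1,\dots,W$, in this order. From the bottom, block $w$ belongs to
\[
\text{key }(w,1),\ \text{guard }(w,1),\ \dots,\ \text{key }(w,k),\ \text{guard }(w,k),\ \text{inspector }w .
\]
Assign the values in the following increasing order: the keys $(\cdot,1)$, die $1$, the keys $(\cdot,2)$, die $2$, and so on up to die $k$; then inspectors $1,\dots,W$; then the guards. Write $v_i$ for the value of die $i$ and $\kappa_{w,l}$ for that of key $(w,l)$. The matrix $\Gamma^w_{il}=(v_i-\kappa_{w,l})^+$ is triangular with positive diagonal. So we can solve
\[
-\sum_l\Gamma^w_{il}\,c^{w,l}(r,j)=\phi_{w,i}(r,j)-\phi_{w-1,i}(r,j),
\qquad
-\sum_l\Gamma^w_{il}\,\hat c^{w,l}(j)=\psi_{w,i}(j),
\]
and $c^{w,l}$ is symmetric. Only two kinds of triples get nonzero coefficients:
\begin{enumerate}
\item the home of guard $(w,l)$ with two seats $r,j\le k+1$ gets $c^{w,l}(r,j)$;
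\item the homes of inspector $w$ and key $(w,l)$ with a seat $j\le k$ get $\hat c^{w,l}(j)$.
\end{enumerate}

An inspector of value $v$ who meets key $(w,l)$ and die $i$ in a triple earns its coefficient times $(v-\kappa_{w,l})-\Gamma^w_{il}$. When everyone is at home, the sum in \eqref{eq:seat} for inspector $w$ is therefore $\sum_i\psi_{w,i}(m_i)$ plus a constant. For a die the sum is zero, since every triple above contains a guard or an inspector.

Now let inspector $w$ alone move down to a seat $r\le k+1$. The other members of blocks $1,\dots,w$ move up one seat. In these blocks each guard's home now holds the corresponding key, and each inspector's home holds a guard. Higher blocks do not move. Thus all triples of the second kind, and all triples of the first kind from higher blocks, contain a player of larger value and pay the inspector nothing. The remaining terms telescope to $\sum_i\phi_{w,i}(r,j_i)$ plus a function of $r$. By \eqref{eq:form} we can choose its bonuses at home and at seats $1,\dots,k+1$ so that its gain from the move is exactly $f_w$.

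Give the dice bonus zero at seats $1,\dots,k$, and give keys and guards bonus zero at home. Call a seat forbidden to a player if its bonus there is still undefined. Make these bonuses so negative that, in any seating, a forbidden seat pays less than the player can ever receive in a permitted one.

Suppose the system has a solution. After an increasing change of scale the dice lie in $(0,1)$; the tests still hold at every real $t$, by taking limits at the ends. Let the player with home $r$ name the number $r$. Dice, keys and guards cannot gain. An inspector who deviates acts as a probe, stays at home, or takes a forbidden seat, and which of these happens is independent of the dice. So it cannot gain either.

Conversely, take a proper equilibrium. By Lemma~\ref{lem:room}, inspector $w$ can imitate any probe $t$ while staying below all other players who are not dice, with probability tending to one. Hence $\E f_w\le0$. Both directions preserve purity.
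\end{proof}

\paragraph{The bidders.}
The auction has $n=4N+6$ bidders, so $n-2\ge100$. Put $\bar v=2N+2$ and $H=40n^4$. From the top, the ranks are assigned as follows.
\begin{itemize}
\item Ranks $1$ and $2$ go to two \emph{referees} of value $H$.
\item Next comes a \emph{ladder} of rungs $\ell=N,\dots,0$. Rung $\ell$ consists of three ranks, assigned to three bidders of value $2\ell+1$.
\item The next $N$ ranks are the seats $N,\dots,1$, assigned to the players of the seating game.
\item Rank $n$ goes to an \emph{anchor} of value $\bar v$.
\end{itemize}
The last $N+1$ ranks form the \emph{floor}. All bidders except the referees are \emph{ordinary}. Ranks $3,\dots,n$, apart from the $k$ seats of the dice, are \emph{fixed}; each has one assigned value.

Imagine the ordinary bidders placed in ranks $3,\dots,n$ according to their bids. Call their bids \emph{orderly} if none of them bids above its value and every fixed rank holds a bidder of its assigned value.

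\begin{lemma}[Detecting disorder]
\label{lem:ref}
One can compute in polynomial time rationals $q_{rj}$, $3\le r<j\le n$, with positive sum, such that
\[
V=\sum_{r<j}q_{rj}\bigl(H-\max(s[r],s[j])\bigr)
\]
has the following property. If the ordinary bidders fill ranks $3,\dots,n$ and at least two of them bid at most $\bar v$, then $V\ge0$, with equality exactly when their bids are orderly.
\end{lemma}

\begin{proof}
List the fixed ranks as $r_1,r_2,\dots$ in nondecreasing order of assigned value. The value of die $i$ lies between those of $r_{p_i}$ and $r_{p_i+1}$. Because of the ladder, the indices $p_i$ are distinct and at least $3$. For $L\subseteq\{3,\dots,n\}$ with indicator vector $e$, let $n_0$ be the number of dice seats in $L$, let $n_1=\sum_ie_{r_{p_i}}$ and $n_2=\sum_ie_{r_{p_i+1}}$, and put
\[
Q(L)=(n_0-n_1)(n_0-n_2)+(k^2+1)\sum_pe_{r_{p+1}}(1-e_{r_p}).
\]
If the fixed ranks in $L$ are not an initial segment of the list, then $Q(L)\ge1$. If they are the first $p$, then $n_1=\#\{i:p_i\le p\}$ and $n_2=\#\{i:p_i<p\}$ differ by at most one. So $Q(L)\ge0$, with equality exactly when $n_0\in\{n_2,n_1\}$. It follows that the size of a set with $Q(L)=0$ determines its fixed ranks.

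Write $Q$ as a multilinear polynomial. It has no constant term and no linear term in $e_{r_1}$. Multiply each linear term by $e_{r_1}$, and call the result $\tilde Q$. It contains only products of two distinct variables, and it equals $Q$ when $r_1\in L$. Let $K$ exceed the sum of the absolute values of its coefficients, and define $q'_{rj}$ by
\[
\Psi(L)=\tilde Q(L)-Ke_{r_1}(|L|-1)-nK\binom{|L|}{2}=\sum_{r<j}q'_{rj}e_re_j .
\]

Let $L_\tau=\{r:s[r]\le\tau\}$, and let $L^*_\tau$ be the same set for some orderly bids. Both are empty for $\tau<1$. For $\tau\ge1$ the set $L^*_\tau$ has at least three elements, contains $r_1$, and has $Q=0$. So $\Psi(L^*_\tau)$ is negative and does not depend on the order of the dice.

Since $s_i\ge v_i$, we have $|L_\tau|\le|L^*_\tau|$. For $\tau\ge1$ there are three cases. If $L_\tau$ is smaller, the last term of $\Psi$ gives $\Psi(L_\tau)>\Psi(L^*_\tau)$. If the sizes agree and $r_1\notin L_\tau$, the middle term gives the same inequality. Otherwise $\Psi(L_\tau)-\Psi(L^*_\tau)=Q(L_\tau)\ge0$. Equality thus requires the same size and the same fixed ranks.

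Put $\Lambda=-(H-\bar v)^{-1}\int_0^H\Psi(L^*_\tau)\,d\tau>0$. Obtain $q$ from $q'$ by adding $\Lambda$ to the coefficient of the pair $\{n-1,n\}$. Then
\[
V=\int_0^\infty\bigl[\Psi(L_\tau)-\Psi(L^*_\tau)\bigr]d\tau+\Lambda\bigl(\bar v-\max(s[n-1],s[n])\bigr).
\]
Both terms are nonnegative under the hypothesis, and both vanish for orderly bids. If $V=0$, then for almost every $\tau$ the two sets have the same size and the same fixed ranks. The first fact gives $\sum s_i=\sum v_i$ over the ordinary bidders, so $s_i=v_i$ for each. The second then shows that the bids are orderly. Finally, $L^*_\tau$ is the full set for $\tau\ge\bar v$, so $\sum q_{rj}=-(H-\bar v)^{-1}\int_0^{\bar v}\Psi(L^*_\tau)\,d\tau>0$.
\end{proof}

\paragraph{The lottery.}
Extend the bonuses to the whole floor. With $M_1=1+2(\bar v\sum|c_S|+\max|h_i(r)|)$, every player has bonus $-M_1$ at rank $n$. The anchor has bonus $0$ there and $-M_1$ at every seat. For triples $S\subseteq\{3,\dots,n\}$, let $d_S$ be the sum of the following contributions.
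\begin{enumerate}
\item[(a)] A triple of seats receives $c_S$.
\item[(b)] A triple made of a floor rank $r$ and two ranks of rung $\ell$ receives $\mu_{r,\ell}$. These numbers solve the triangular system $3\sum_\ell\mu_{r,\ell}(v_i-2\ell-1)^+=h_i(r)$, where $i$ ranges over the players and the anchor.
\item[(c)] A triple made of a floor rank and two ranks of rung $0$ also receives $-M_2$. Here $M_2$ is $10\bar v$ times one plus the sum of the absolute values of all contributions (a) and (b).
\item[(d)] The triple formed by the ranks of a single rung receives $-M_3$, where $M_3=10\bar vM_2$.
\end{enumerate}
Let $\varepsilon^{-1}=1000\bar v\,(\sum|q_{rj}|+\sum|d_S|)$. For $3\le r<j\le n$ the weights are
\[
\begin{array}{c|cccc}
\text{triple}&\{1,2,r\}&\{2,r,j\}&\{1,r,j\}&S\subseteq\{3,\dots,n\}\\[2pt]
\hline
\text{weight}\rule{0pt}{14pt}&0&1.05-\frac{r+j}{100n}&1.05-\frac{r+j}{100n}+\varepsilon q_{rj}&\frac{1+\varepsilon d_S}{20}
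\end{array}
\]
The two middle weights lie in $[1,1.1]$ and the last lies in $[1/40,1/10]$. So every triple that does not contain both ranks $1$ and $2$ has probability at least $1/(8n^3)$.

The lottery is strictly monotone. We have $y_1>y_2$ because $\sum q_{rj}>0$, and $y_2>y_3$ because $\binom{n-2}{2}>2.2(n-3)+0.1\binom{n-3}{2}$. For $r\ge3$, the terms $(r+j)/(100n)$ give rank $r$ an advantage of $2(n-4)/(100n)$ in total weight over rank $r+1$, which exceeds the effect of all terms in $\varepsilon$. The construction takes polynomial time, and claim 1 of the theorem holds.

We record three facts that are used in both directions.

\paragraph{Fact 1 (the players).}
Suppose the referees, the ladder and the anchor hold their assigned ranks and no ordinary bidder bids above its value. A player earns nothing in finals with a referee. The common part $1/20$ of the weights pairs it with every two other ordinary bidders, whatever its seat. Contributions (a) and (b) give \eqref{eq:seat}, and (c) gives the constant $-3M_2(v_i-1)$. Hence its utility is an increasing affine function of its payoff in the seating game.

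\paragraph{Fact 2 (very high bids).}
Suppose an ordinary bidder bids $t\ge H$, almost surely some other ordinary bid is at most $\bar v$, and with probability at least $1/2$ some referee bids at most $t$. On this last event, consider the triple made of this bidder, the lower-ranked referee and the lowest-ranked ordinary bidder. It does not contain both ranks $1$ and $2$. The bidder wins it with probability at least $1/2$, at a price of at least $H$. Its expected utility is therefore at most $\bar v-(H-\bar v)/(32n^3)$, which is negative.

\paragraph{Fact 3 (the referees).}
Suppose all ordinary bids are at most $H$ and at least two are at most $\bar v$. Let $\Pi$ be the sum of $H-\max(s_i,s_j)$ over pairs of ordinary bidders that avoid the two highest-ranked ordinary bidders. Then $\Pi>0$. If $b$ is the second highest ordinary bid, each of these $\binom{n-4}{2}$ terms is at least $H-\max(b,\bar v)\ge(H-b)/2$. Each of the other $2n-7$ ordinary pairs has a term of at most $H-b$. As $n\ge102$, those terms total at most $0.1\Pi$.

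If a referee in rank $1$ or $2$ meets the other referee, the latter is ranked below some ordinary bidder and has second bid $H$, so the final pays zero. In no rank does a referee gain from meeting the other. Consequently a referee's weighted utility lies in $[\Pi,1.21\Pi]$ in rank $1$ or $2$. In any other rank it is at most $0.1\Pi+1.1\cdot0.1\Pi=0.21\Pi$.

\subsection{Sufficiency}

Suppose the system has a solution. Let the players use the proper equilibrium of Lemma~\ref{lem:seat}, carried into $(0,1)$ by an increasing bijection from $\R$. Let the anchor bid $0$, and let the ladder and the referees bid their values. This profile is pure if the solution is pure. We check that it is an equilibrium.

The ordinary bids are orderly, so $V=0$ and a referee is indifferent between ranks $1$ and $2$. By Fact 3 every other rank is worse.

Consider an ordinary bidder of value $v$ who deviates to $b$. Fact 2 rules out $b\ge H$. For $b<H$ it earns nothing in finals with a referee. Twenty times its weighted utility then has two parts. The \emph{common part} is the sum of its utilities against all pairs of other ordinary bidders. The rest is $\varepsilon$ times the same sum weighted by $d_S$, which we call the \emph{$d$-part}.

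Suppose $v<\bar v$ and $b\ge v+1$. Against a bidder of value $v+1$ and a bidder of value $1$, it now wins with probability at least $1/2$ and loses $1$. No other term of the common part improves. By the choice of $\varepsilon$, the $d$-part cannot make up this loss.

So we may assume that $b<v+1$ or $v=\bar v$. Values are integers, so every final among ordinary bidders pays it $(v-\text{largest rival value})^+$. The common part is unchanged, and (c) and (d) never contribute a positive amount. Contributions (a) and (b) amount to at most $M_2/10$ in absolute value. There are three cases.

\begin{enumerate}
\item \emph{A player or the anchor bids $b<1$.} It stays on the floor. A player does not gain from $b\in(0,1)$, by Fact 1. The bid $0$ gives it either seat $1$, which is the limit of bids $b\downarrow0$, or rank $n$ with bonus $-M_1$. The anchor loses whenever it leaves rank $n$, by the choice of $M_1$.
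\item \emph{A player or the anchor bids $b\ge1$.} With probability at least $3/4$ it shares the ranks of a rung with two members of that rung. Their value is odd and at most $b$, hence at most $v-1$. Its expected $d$-part is at most $M_2/10-3M_3/4$. Before the deviation it was at least $-M_2/10-3\bar vM_2$, which is larger.
\item \emph{A ladder bidder deviates.} A bidder of value $1$ always gets zero, so let $v\ge3$. If $b>v-2$ it stays in its rung. Its $d$-part there is zero, since every triple in (b), (c) or (d) that contains it also contains a bidder of equal value. If $b\le v-2$, it leaves its rung with probability at least $3/4$. It then either shares a lower rung with two members of that rung, or sits on the floor while two ranks of rung $0$ hold bidders of value $1$. Accordingly (d) or (c) costs it at least $M_2$, and its expected $d$-part is negative.
\end{enumerate}

\subsection{Necessity}
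\label{sec:nec}

Take any Nash equilibrium of the auction. We regard $V$ as a function of the ordinary bids and their tie-breaking numbers alone, by placing the ordinary bidders in ranks $3,\dots,n$.

\paragraph{Almost surely two ordinary bids are at most $\bar v$.}
All second bids are at least $1$, so a bidder of value $1$ never gains from a final. Almost surely, then, it does not win at a price above $1$. Suppose at most one ordinary bid is at most $\bar v$. Two of the three bidders of value $1$ then bid above $\bar v$. If those three can be drawn together, one of them wins at a price above $\bar v$. If they cannot, one of them has rank $1$. It can be drawn with two ordinary bidders, and then wins with positive probability at a price above $\bar v$. So this event has probability zero. By Lemma~\ref{lem:ref}, $V\ge0$ almost surely.

\paragraph{Almost surely all ordinary bids are at most $H$.}
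Let $c$ be the supremum of the supports of the ordinary bids, and suppose $c>H$. Some ordinary bidder has optimal bids $t>H$ tending to $c$, and $c$ itself is optimal for any bidder with an atom there. By Fact 2, for each such bid both referees exceed it with probability more than $1/2$. Hence $c<\infty$.

Call a bid \emph{safe} if it almost surely exceeds all ordinary bids. Whether or not $c$ is an atom, we have shown that both referees bid safely with positive probability. So one referee has an optimal safe bid $b$ such that the other bids at least $b$ with positive probability. At $b$ it has rank $1$ or $2$, and rank $2$ occurs on an event of positive probability that is independent of $V$.

Let its bid tend to infinity. Its utility is unchanged when it already had rank $1$, and otherwise it eventually gains $\varepsilon V$. The prices it pays are at most $c$, because ranks $1$ and $2$ never meet, so dominated convergence applies. Optimality of $b$ gives $\E V\le0$. The ordinary bids are therefore almost surely orderly, which contradicts $c>H$.

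\paragraph{Almost surely the referees are on top and the other bids are orderly.}
Fact 3 now applies. For each realization, add up what the two referees would gain if each alone moved to rank $1$. If they hold ranks $1$ and $2$, the sum is $\varepsilon V\ge0$. Otherwise it is at least $2\Pi-1.21\Pi-0.21\Pi>0$. Each referee can approach its expected gain by letting its bid tend to infinity, since the prices it then pays are at most $H$. So the expected sum is at most zero. Thus almost surely the referees hold ranks $1$ and $2$ and $V=0$.

\paragraph{The players are in a proper equilibrium.}
Almost surely all players who are not dice are at home. All players lie above the anchor and below rung $0$, whose bids are at most $1$. By Lemma~\ref{lem:room} and its mirror image, a player can imitate any deviation in the seating game by a bid below its value that stays between these two groups, with probability tending to one. By Fact 1 no such deviation is profitable in the seating game. Lemma~\ref{lem:seat} yields a solution of the system, which is pure if the equilibrium is pure.

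\medskip
This proves Theorem~\ref{thm:compile}.

\section{Nash Equilibrium in Two-round Auctions}
\label{sec:ne}

It remains to see what tests can express. We treat mixed equilibria first, then capped bids, and then pure equilibria.

\subsection{Mixed equilibria of mode $\mathcal N_{n-3,1}$}

\begin{theorem}
\label{thm:main}
There are a number $n$ and positive integers $v_1,\dots,v_n$ for which the following problem is undecidable. Given a strictly monotone rational lottery over triples of ranks, does the two-round auction with these values have a Nash equilibrium?
\end{theorem}

\subsubsection{Calculation.}

The first lemma turns Theorem~\ref{thm:dprm} into a question about one trajectory. It follows Richardson's method \cite{richardson}, and we include the proof because we need the differential equation to be independent of $a$.

\begin{lemma}
\label{lem:rich}
There are a polynomial map $P$ with rational coefficients, a solution $g:[0,\infty)\to\R^M$ of $g'=P(g)$ with rational $g(0)$ and polynomial growth, and a number $E\le M$, such that for every $a\in\mathbb N$,
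\begin{equation}
\label{eq:safe}
a\notin\mathcal H\iff\sum_{e=1}^{E}a^{e-1}g_e(\tau)\ge0\quad\text{for all }\tau\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $Z=1+a^2+\sum_{j=1}^d\xi_j^2$. Choose integers $C,p\ge1$ such that $|D(a,\xi)-D(a,\xi')|\le CZ^p\|\xi-\xi'\|_\infty$ whenever $\|\xi-\xi'\|_\infty\le1$. With one more real variable $\xi_0$, define
\[
G_a=4D(a,\xi)^2+(\xi_0-3)^2+4C^2Z^{2p+2}\Bigl(\sin^2\xi_0+\sum_{j=1}^d\sin^2(\xi_0\xi_j)\Bigr)-1 .
\]
If $a\in\mathcal H$, then $G_a<0$ at an integer root of $D$ with $\xi_0=\pi$.

Conversely, suppose $G_a<0$ at some point. There $|D|<1/2$ and $2<\xi_0<4$, and every sine is at most $\eta=1/(2CZ^{p+1})$ in absolute value. Hence $|\xi_0-\pi|\le\pi\eta/2$, and $|\xi_0\xi_j-\pi\xi'_j|\le\pi\eta/2$ for some integers $\xi'_j$. It follows that $|\xi_j-\xi'_j|\le\eta(1+|\xi_j|)/2\le\eta Z\le1$. So $|D(a,\xi')|<1$ and $a\in\mathcal H$.

The curve $\gamma_j(\tau)=\tau\sin(\tau^{2j+1})$, $j=0,\dots,d$, $\tau\ge0$, is dense in $\R^{d+1}$. To approach a given point, start from a large time $\tau_0$. For $j=0,\dots,d$ in turn, advance the time by at most $2\pi\tau_0^{-2j}$ until $\gamma_j$ equals its target. This is possible because such an interval covers a full period of the sine. The later steps total $O(\tau_0^{-2j-2})$, and $\gamma_j'=O(\tau_0^{2j+1})$ there, so they change $\gamma_j$ by $O(1/\tau_0)$.

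By continuity, $a\notin\mathcal H$ if and only if $G_a(\gamma(\tau))\ge0$ for all $\tau\ge0$. This expression is a polynomial in $a$; let $g_1,\dots,g_E$ be its coefficients. Complete the vector $g$ with $\tau$ and with the sines and cosines of the functions $\tau^{2j+1}$, $\gamma_0$ and $\gamma_0\gamma_j$. Each component has polynomial growth and an integer value at $0$, and its derivative is an integer polynomial in the components.
\end{proof}

The second lemma turns tests into conditions on distribution functions. It must allow for atoms, since a probe cannot choose its position within a tie. A \emph{path} is a tuple of nondecreasing Lipschitz functions $F_1,\dots,F_k$ on $[0,1]$ with $F_i(0)=0$ and $F_i(1)=1$. For a path put
\[
A_i(\lambda)=F_i(\lambda)\sum_{l\ne i}F_l(\lambda),\qquad
B_i(\lambda)=\sum_{l\ne i}\int_0^\lambda F_i\,dF_l .
\]

\begin{lemma}
\label{lem:path}
Consider finitely many rational affine equations in the $F_i,A_i,B_i$ and finitely many weak rational affine inequalities in the $F_i$ alone. Form a system of tests by replacing $F_i,A_i,B_i$ with $\chi_i,\rho_i,\sigma_i$ and writing each equation as two inequalities. This system has a solution if and only if some path satisfies all the conditions at every $\lambda\in[0,1]$.
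\end{lemma}

\begin{proof}
If the dice have distribution functions $F_i$ that form a path, then $\chi_i,\rho_i,\sigma_i$ have expectations $F_i,A_i,B_i$ at a probe in $[0,1]$. A probe outside $[0,1]$ behaves as an endpoint. So a path satisfying the conditions gives a solution.

Conversely, take a solution, and let $\Phi$ be the average of the distribution functions of the dice. Replace a number $t$ with tie-breaking number $U\in[0,1]$ by
\[
\Phi(t-)+U\bigl(\Phi(t)-\Phi(t-)\bigr),
\]
and let $F_i$ be the distribution function of die $i$ after this replacement. A die chosen uniformly at random becomes uniform on $[0,1]$. Hence $\sum_iF_i(\lambda)=k\lambda$, and the $F_i$ form a path. The replacement is monotone and the new dice have no atoms, so it almost surely preserves the order of the dice and the probe.

For a test $f$, let $\bar f(\lambda)$ be the corresponding combination of $F_i,A_i,B_i$. It is continuous. The expectation of $f$ at $t$ is $\bar f(\Phi(t))$ if $\Phi$ is continuous at $t$, and otherwise it is the average of $\bar f$ over the jump interval $[\Phi(t-),\Phi(t)]$. Every $\lambda$ that is not interior to a jump interval is a limit of values of $\Phi$ at continuity points, so $\bar f(\lambda)\le0$ there.

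On a jump interval every $F_i$ is affine. An inequality therefore extends from the endpoints to the whole interval. For an equation, $\bar f$ is a polynomial of degree at most two on the interval, vanishes at both endpoints, and has average zero. So it vanishes identically.
\end{proof}

\subsubsection{Analysis.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first compress the trajectory of Lemma~\ref{lem:rich} into $[0,1]$. For $x\in[0,1)$ put $u=1-x$ and $z(x)=u^\nu g(x/u)$, and put $z(1)=0$. Both $g$ and $g'$ have polynomial growth, so $z$ is Lipschitz for a large integer $\nu$. With $\omega=\nu\deg P+2$, differentiation gives
\begin{equation}
\label{eq:ode}
u^\omega z(x)=z(0)+\int_0^xR(u,z)\,dx,\qquad
R(u,z)=-(\omega+\nu)u^{\omega-1}z+u^{\omega+\nu-2}P(z/u^\nu).
\end{equation}
Here $R$ is a polynomial map with rational coefficients.

Extend the components $z_1,\dots,z_M$ to a list $z_1,\dots,z_J$ that contains all components of $u^\omega z$ and of $R(u,z)$. We require each new entry to be a rational affine combination of $x$, earlier entries and squares of earlier entries. This is possible because $2pp'=(p+p')^2-p^2-p'^2$. Every $z_q$ is Lipschitz and has rational values at $0$ and $1$. Let $\ell_q$ be the affine function that agrees with $z_q$ at these two points. Fix a rational $\eta>0$ such that all the functions $\eta(z_q-\ell_q)$ are $1$-Lipschitz.

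We use $k=2J+1$ dice, named $0$ and $q^+,q^-$ for $q\le J$. For any path write
\[
T=F_0,\qquad \delta_q=F_{q^+}-T,\qquad \zeta_q=\delta_q/\eta+\ell_q(T).
\]
Impose the following conditions at every $\lambda$:
\begin{enumerate}
\item[(C1)] $F_{q^+}+F_{q^-}=2T$ for every $q$;
\item[(C2)] the relations defining $z_{M+1},\dots,z_J$, with $T$ in place of $x$ and $\zeta_q$ in place of $z_q$;
\item[(C3)] $\zeta_q=z_q(0)+\int_0^\lambda\zeta_{q'}\,dT$ whenever $z_q$ and $z_{q'}$ are corresponding components of $u^\omega z$ and $R$;
\item[(C4)] $\sum_{e=1}^Ea^{e-1}\zeta_e\ge0$.
\end{enumerate}

These conditions can be written in the form required by Lemma~\ref{lem:path}. Under (C1) we have $\sum_iF_i=kT$, so $A_i=F_i(kT-F_i)$ and $B_i=k\int_0^\lambda F_i\,dT-F_i^2/2$. Therefore
\begin{align*}
A_0&=(k-1)T^2,& A_{q^+}+A_{q^-}&=2(k-1)T^2-2\delta_q^2,\\
A_{q^+}-A_{q^-}&=2(k-2)T\delta_q,& B_{q^+}-B_{q^-}&=2k\int_0^\lambda\delta_q\,dT-2T\delta_q .
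\end{align*}
Since $k\ge3$, the functions $T^2$, $\delta_q^2$, $T\delta_q$ and $\int\delta_q\,dT$ are rational linear combinations of the $A_i$ and $B_i$. Hence $\zeta_q$, $\zeta_q^2$ and $\int\zeta_q\,dT$ are rational affine combinations of the $F_i,A_i,B_i$. Condition (C4) involves only the $F_i$.

If $a\notin\mathcal H$, take $T(\lambda)=\lambda$ and $F_{q^\pm}=\lambda\pm\eta(z_q-\ell_q)$. This is a path with $\zeta_q=z_q$. It satisfies (C1)--(C3) by construction, and (C4) by \eqref{eq:safe}.

Conversely, suppose a path satisfies (C1)--(C4), and let $\zeta=(\zeta_1,\dots,\zeta_M)$. By (C2) and (C3), the function $\varphi=(1-T)^\omega\zeta$ satisfies
\[
\varphi(\lambda)=z(0)+\int_0^\lambda R\bigl(1-T,\ \varphi/(1-T)^\omega\bigr)\,dT .
\]
By \eqref{eq:ode} and a change of variables, $(1-T)^\omega z(T)$ satisfies the same equation. On any interval $[0,\lambda_1]$ with $T(\lambda_1)<1$, both solutions are bounded, the integrand is Lipschitz in $\varphi$ on bounded sets, and $T$ is Lipschitz. Gr\"onwall's inequality shows that the solutions coincide. Thus $\zeta=z(T)$ wherever $T<1$. Since $T$ takes every value in $[0,1)$, condition (C4) gives the right side of \eqref{eq:safe}, and $a\notin\mathcal H$.

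Lemma~\ref{lem:path} and Theorem~\ref{thm:compile} now compute from $a$ an auction that has a Nash equilibrium if and only if $a\notin\mathcal H$. Only the coefficients of (C4) depend on $a$. So $k$ and $W$ are fixed, and with them the number of bidders and their values.
\end{proof}

\subsection{Mixed equilibria with capped bids}

The referees in Section~\ref{sec:nec} used arbitrarily large bids. One more bidder removes the need for them.

\begin{theorem}
\label{thm:cap}
Theorem~\ref{thm:main} also holds, for suitable fixed bidders and values, when all bids must lie in $[0,\max_iv_i]$.
\end{theorem}

\begin{proof}
Take an auction constructed above. Add a \emph{leader} of value $\bar b=4n^3H$, and add a rank $0$ above all others. Give every triple containing rank $0$ the weight $2$, and keep the old weights. Every old rank gains the total weight $2(n-1)$, while rank $0$ has total weight $n(n-1)$. The lottery remains strictly monotone.

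The leader's second bid is always $\bar b$. Suppose another bid equals $\bar b$. Some triple containing rank $0$ contains both that bidder and the leader, and it has probability at least $n^{-3}$. The bidder's utility is then at most $H-(\bar b-H)/(3n^3)<0$. So in equilibrium all other bids are below $\bar b$.

Against such bids the leader wins each of its finals at a profit. In rank $0$ it meets every pair of rivals with weight $2$. In any other rank, the pairs that avoid rank $0$ have weight at most $1.1$. It can secure rank $0$ by bidding $\bar b$, so in equilibrium it holds that rank almost surely.

As long as they stay below the leader, the other bidders have their old weighted utilities. An equilibrium from the sufficiency proof therefore remains one when the leader bids $\bar b$. Conversely, the necessity proof applies to the other bidders with one change. Wherever a referee's bid tended to infinity, apply Lemma~\ref{lem:room} with $U$ the leader's bid, $L$ the remaining bids and $t=\infty$. The referee then passes everyone except the leader with probability tending to one. Utilities are bounded, so the limiting gains are the same.
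\end{proof}

\subsection{Pure equilibria}

\begin{theorem}
\label{thm:pure}
Given rational values and a rational lottery over triples of ranks, deciding whether the two-round auction has a pure Nash equilibrium is NP-complete. It remains so for strictly monotone lotteries.
\end{theorem}

\begin{proof}
For membership, guess the weak order of the numbers $0,b_1,\dots,b_n,v_1,\dots,v_n$. A bidder's utility depends on its own bid only through the position of that bid among the other bids and the values. There are $O(n)$ such positions. In each of them its expected utility is an affine function of the other bids, computable in polynomial time by summing over triples of bidders and of ranks. The equilibrium conditions and the guessed order form a polynomial-size system of weak and strict linear inequalities, whose feasibility can be checked in polynomial time.

For hardness, take a 3SAT formula with $d$ variables and use $4d$ dice. Put $x_p=\E m_{2p}-(2p-1)$ for $p\le2d$. The following conditions are tests:
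\begin{itemize}
\item $0\le x_p\le1$ and $x_p=2x_{d+p}$ for every $p\le d$;
\item in every clause the literals sum to at least $1$, where a literal is read as $x_p$ or $1-x_p$.
\end{itemize}
For deterministic dice, each $\E m_i$ is an average of consecutive integers and hence a multiple of $1/2$. In a pure solution $x_1,\dots,x_d$ are therefore in $\{0,1\}$ and satisfy the formula.

Conversely, place the pairs of dice $(2p-1,2p)$ in disjoint increasing intervals. Then $x_p$ equals $0$, $1/2$ or $1$ according as die $2p$ is below, tied with or above its partner. So every satisfying assignment gives a pure solution. Theorem~\ref{thm:compile} completes the reduction.
\end{proof}

\section{Remarks and Future Work}
\label{sec:remarks}

The conjecture of \cite{zhong} that equilibria become harder to characterize as the pool of candidates grows is confirmed in two precise senses. For pure equilibria, inequalities can be listed for each ordering of the bids, but there is no polynomial-time test of existence unless $\mathrm P=\mathrm{NP}$. For mixed equilibria, from a certain pool size the task is impossible. In particular, for the bidders of Theorem~\ref{thm:main}, no finite Boolean combination of polynomial inequalities with rational coefficients describes the lotteries that admit an equilibrium.

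The results have limits. The number of bidders in Theorem~\ref{thm:main} depends on the polynomial of Theorem~\ref{thm:dprm}; it is large, and we have not computed it. Real-valued bids are essential, since on a finite grid a mixed equilibrium always exists. We make no claim about approximate equilibria, about equilibria with dominated second bids, or about the variant in which bids cannot be raised.

Two questions seem natural. The first is whether existence is decidable with two finalists; Lemma~\ref{lem:seat} uses the third finalist to give different inspectors different tests. The second is to find broad classes of lotteries for which an equilibrium is guaranteed to exist, since monotone selection probabilities are not enough.

\end{document}
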